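\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\numberwithin{equation}{section}
\newcommand{\ROS}{\textup{ROS-UET}}
\newcommand{\loc}{\operatorname{loc}}
\newcommand{\N}{\mathbb N}

\title{An elementary fixed-parameter algorithm for routing open shop:\\
unit processing times, few machines and locations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
In the routing open shop problem, $m$~machines travel through an edge-weighted
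graph on $g$~vertices, and each of them has to process all of the $n$~jobs
placed there. Van Bevern and Pyatkin proved that, for unit processing times and
symmetric positive integer travel times, a schedule of minimum makespan can be
found in $2^{O(gm^2\log gm)}+O(mn\log n)$ time. We give a short, self-contained
proof of this theorem, in which an exchange argument on a single machine takes
the place of integer linear programming. The resulting algorithm is a plain
enumeration followed by bipartite edge coloring. It lowers the exponent to
$O(m(g+m)\log gm)$ and takes linear time for fixed $g$ and~$m$.

\medskip\noindent
\textbf{Keywords} routing $\cdot$ open shop $\cdot$ UET $\cdot$
parameterized complexity $\cdot$ edge coloring
\end{abstract}

\section{Introduction}

In the open shop problem of \citet{GS76}, each of the jobs
$\mathcal J=\{J_1,\dots,J_n\}$ has to be processed once by each of the machines
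$\mathcal M=\{M_1,\dots,M_m\}$, in any order, and no job or machine may take
part in two operations at once. \citet{ABC06} placed the jobs in a network.
The machines leave a common depot, travel to the jobs, and should all be back
as early as possible. We consider the case in which every operation takes one
unit of time, in the model of \citet{BP16b}. We write $\N=\{0,1,\dots\}$ and,
for $t\in\N$, call the interval $[t,t+1)$ \emph{slot}~$t$.

\begin{definition}[network, route]
A \emph{network} $G=(V,E,c,v^*)$ is a connected simple undirected graph on
$g$~vertices with positive integer \emph{travel times}~$c$ on its edges and a
\emph{depot} $v^*\in V$.

A \emph{route} is a sequence of \emph{stays} $(a_k,v_k,b_k)$, $1\le k\le s$,
where $(v_1,\dots,v_s)$ is a walk from $v^*$ to~$v^*$ and the integers
$a_k\le b_k$ satisfy $a_1=0$ and $a_{k+1}=b_k+c(v_k,v_{k+1})$. The $k$-th stay
is spent in~$v_k$ and occupies the interval $[a_k,b_k)$. The route has
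\emph{length}~$b_s$.
\end{definition}

\begin{definition}[\ROS]\label{def:ros}
An instance of \emph{routing open shop with unit execution times} (\ROS) is
given by a network, jobs~$\mathcal J$, machines~$\mathcal M$, and locations
$\loc\colon\mathcal J\to V$. Let $n_v$ be the number of jobs located in~$v$.
A \emph{schedule} assigns a slot $S(J,M)$ to each job~$J$ and machine~$M$. It
is \emph{feasible} if
\begin{enumerate}[label=(\roman*),nosep]
\item for each machine~$M$, the $n$~slots $S(J,M)$ are distinct,
\item for each job~$J$, the $m$~slots $S(J,M)$ are distinct, and
\item each machine~$M$ has a route on which, for every job~$J$, the slot
  $S(J,M)$ lies within a stay in $\loc(J)$.
\end{enumerate}
Its \emph{makespan} is the least~$L$ for which the routes in~(iii) can be chosen
with length at most~$L$. The task is to find a feasible schedule of minimum
makespan.
\end{definition}

\paragraph{Fixed-parameter algorithms.}
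Already for one machine, \ROS{} contains the metric traveling salesman problem.
It is therefore natural to look for a \emph{fixed-parameter algorithm}, whose
running time is a function of $g$ and~$m$ times a polynomial in the input size.
After a conference paper \citep{BP16a}, \citet[Theorem~4.2]{BP16b} proved that
\ROS{} can be solved in
\begin{equation}\label{eq:old}
  2^{O(gm^2\log gm)}+O(mn\log n)
\end{equation}
time. Fixed-parameter tractability of \ROS{} is also the subject of a 43-page
journal article by \citet{BPS19}, of which we have consulted only the abstract.
The comparisons below refer to the proof of~\eqref{eq:old} in \citet{BP16b}.

That proof enumerates \emph{pre-schedules}. These fix the chronological order
of the stays of all machines, as well as lengths of and offsets between the
stays in vertices with fewer than $m$~jobs. For each pre-schedule, it finds
routes by integer linear programming \citep{Len83,Kan87} and schedules the jobs
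in those vertices by a second exhaustive search. A further lemma shows that the
success of this search does not depend on which routes were found. The other
jobs are scheduled using the edge coloring algorithm of \citet{COS01}.

\paragraph{A simpler proof.}
We prove~\eqref{eq:old}, with a smaller exponent, from two observations. First,
jobs need not be told apart in \emph{any} vertex: it only matters that never
more than $n_v$~machines work in a vertex~$v$ at once. Second, a machine that
returns to a vertex to do much work can do part of that work during its first
visit, while all other machines keep their working times. Hence we may assume
that repeated visits are short, and their lengths determine the lengths of the
first visits. So few possibilities remain that we can try them all.
Pre-schedules, integer programming, and the second search with its lemma are
not needed. Nor do we compute a metric closure or a shortest Hamiltonian cycle.
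The only theorem used without proof is that a connected multigraph with even
degrees has an Euler tour.

Several ingredients are known. From \citet{BP16b} we take the upper bound on
the makespan, the idea of bounding the number of stays by deleting cycles, the
notion of a critical vertex, and the bipartite graph of machines and slots,
which they use in non-critical vertices. Where they find a removable cycle by a
connectivity theorem of Mader, we use a folklore spanning tree argument.
Choosing slots first and coloring edges afterwards is a standard method for
unit-time open shops \citep{BJJ93}, and our coloring procedure is that of
\citet{Kon16}. The main new step is Lemma~\ref{lem:short}.

\paragraph{Input encoding.}
As in \citet{BP16b}, the input lists all jobs, the output lists all $mn$~start
times, and arithmetic operations take unit time. We read $\log x$ as
$\max\{1,\log_2x\}$. If only the minimum makespan is wanted, then the
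numbers~$n_v$ may be given in binary: lines 2 and~3 of Algorithm~\ref{alg}
compute it from them with $2^{O(m(g+m)\log gm)}$ additions, subtractions, and
comparisons.

\paragraph{Organization of this work.}
Section~\ref{sec:timetables} replaces schedules by timetables, which do not
name jobs. Section~\ref{sec:bounds} shows that some optimal timetable has few
visits and only short repeated visits. Section~\ref{sec:fpt} enumerates these
timetables.

\section{From schedules to timetables}\label{sec:timetables}

In this section, we show that it suffices to decide when and where each machine
works. To treat waiting as a form of traveling, we attach a loop of travel
time~$1$ to each vertex.

\begin{definition}[tour, plan]
A \emph{tour} is a walk $(u_1,\dots,u_s)$ from $v^*$ to~$v^*$, possibly using
loops, that contains all vertices with jobs. Its \emph{weight} is the total
travel time of its $s-1\ge0$ edges.

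A \emph{plan} is a sequence of \emph{visits} $(u_k,x_k)$, $1\le k\le s$, such
that $(u_1,\dots,u_s)$ is a tour and the \emph{lengths} $x_k\in\N$ satisfy
\begin{equation}\label{eq:sum}
  \sum_{k:\,u_k=v}x_k=n_v\qquad\text{for all }v\in V.
\end{equation}
The $k$-th visit \emph{starts} at time~$a_k$, where $a_1=0$ and
$a_{k+1}=a_k+x_k+c(u_k,u_{k+1})$. A machine following the plan \emph{works}
in~$u_k$ during the slots $a_k,\dots,a_k+x_k-1$. The $k$-th visit is a
\emph{revisit} if $u_i=u_k$ for some $i<k$. The \emph{duration} of the plan is
$a_s+x_s$, which equals $n$ plus the weight of its tour.
\end{definition}

\begin{definition}[timetable]
A \emph{timetable} consists of one plan for each machine such that
\begin{equation}\label{eq:cap}
  \text{for each vertex $v$ and slot $t$, at most $n_v$ machines work in $v$
  during $t$.}
\end{equation}
Its \emph{makespan} is the largest duration of its plans. A timetable of
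minimum makespan is \emph{optimal}.
\end{definition}

\begin{lemma}\label{lem:equiv}\leavevmode
\begin{enumerate}[label=\textup{(\alph*)},nosep]
\item If there is a feasible schedule of makespan~$L$, then there is a
  timetable of makespan at most~$L$.
\item A timetable of makespan~$L$ with $\sigma$~visits in total can be turned
  into a feasible schedule of makespan at most~$L$ in $O(g+\sigma+m^3n)$ time.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take routes of length at most~$L$ for the schedule~$S$. Within each stay,
regard every slot in which the machine processes no job as a traversal of the
loop. These slots cut the stay into visits, possibly of length zero. Machine~$M$
now works in~$v$ exactly during the $n_v$~slots $S(J,M)$ with $\loc(J)=v$,
which gives~\eqref{eq:sum}. Machines working in~$v$ during the same slot
process different jobs of~$v$, which gives~\eqref{eq:cap}.

(b) For each vertex~$v$ with jobs, consider the bipartite graph joining each
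machine to the slots during which it works in~$v$. Machines have degree~$n_v$
and, by~\eqref{eq:cap}, slots have degree at most $d:=\min\{m,n_v\}$. By
K\H{o}nig's theorem, whose proof we recall below, the edges can be properly
colored using the $n_v$~jobs of~$v$ as colors. Each machine~$M$ then has
exactly one edge of each color~$J$. Let $S(J,M)$ be the slot at its other end.

Condition~(i) of Definition~\ref{def:ros} holds because the edges at a machine
lead to distinct slots and a machine never works in two vertices at once.
Condition~(ii) holds because the edges at a slot have distinct colors.
For~(iii), merge the visits joined by loops into stays. This turns each plan
into a route of length at most~$L$.

To find the coloring, treat the machines one after the other. Pair the edges of
the current machine~$M$ arbitrarily with the colors and insert them one at a
time. Suppose that $\{M,t\}$ is to get color~$\alpha$, which is still missing
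at~$M$. One of the first $d$~colors, say~$\beta$, is missing at~$t$. If
$\alpha$ is present at~$t$, exchange $\alpha$ and~$\beta$ on the maximal path
from~$t$ with colors $\alpha,\beta,\alpha,\dots$\,. This path enters machines
only along edges of color~$\alpha$, so it avoids~$M$. Now $\alpha$ is missing
at both $M$ and~$t$ and can be given to $\{M,t\}$.

Store the partial coloring as the partially filled $(n_v\times m)$-table of
the values $S(J,M)$. The edge of a given color at a given machine or slot is
then found in $O(m)$ time by inspecting one row. As $d\le m$ and the path has
at most $2m$~edges, an insertion takes $O(m^2)$ time. Over all vertices there
are $mn$~edges, and they can be read off the plans in $O(g+\sigma+mn)$ time.
\end{proof}

\section{Upper bounds on makespan, number and lengths of visits}
\label{sec:bounds}

By Lemma~\ref{lem:equiv}, it remains to find an optimal timetable. The bounds
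in this section limit the search. Let $\tau$ be the minimum weight of a tour.
It is used only in the analysis.

\begin{observation}\label{obs:makespan}
An optimal timetable has makespan at most $n+\tau+m-1$.
\end{observation}

\begin{proof}
Take a plan that follows a tour of weight~$\tau$ and does all work in each
vertex during the first visit. Let $M_q$ traverse the loop at the depot $q-1$
times and then follow this plan. In a vertex~$v$, each machine works during
$n_v$~consecutive slots, and no two machines begin at the same time. Those
working there during slot~$t$ began in $\{t-n_v+1,\dots,t\}$, so
\eqref{eq:cap} holds.
\end{proof}

Thus, the tours in an optimal timetable are nearly shortest. Such tours cannot
have many edges.

\begin{lemma}\label{lem:few}
Each plan in an optimal timetable has at most $2g+m-2$ visits.
\end{lemma}

\begin{proof}
Let the plan have $s$~visits and let its tour have weight~$w$. The vertices and
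the $s-1$ edges of the tour form a connected multigraph with even degrees. As
long as this multigraph has more than $2g-2$ edges, choose a spanning tree. At
least $g$~edges lie outside the tree, so they contain a cycle, possibly a loop
or two parallel edges. Delete the edges of this cycle. The multigraph stays
connected and its degrees stay even.

An Euler tour of the final multigraph, started in the depot, contains all
vertices with jobs and hence has weight at least~$\tau$. Every deleted edge has
weight at least~$1$. With Observation~\ref{obs:makespan}, we get
\[
  \tau+(s-1)-(2g-2)\le w\le\tau+m-1.\qedhere
\]
\end{proof}

There may still be many ways to divide the work in a vertex among the visits
to it. The next lemma shows that a number of ways depending only on $g$
and~$m$ is enough. Let $B:=g^2m^4$.

\begin{lemma}\label{lem:short}
There is an optimal timetable in which every revisit has length at most~$B$.
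\end{lemma}

\begin{proof}
Choose an optimal timetable that minimizes the total length of all revisits.
Call a vertex~$u$ \emph{critical} if $n_u<m$. In all other vertices,
\eqref{eq:cap} holds for any choice of plans. Let $Z$ be the set of slots
during which some machine works in a critical vertex. Then $|Z|<gm^2$, so fewer
than $B$ numbers are differences of two elements of~$Z$. Fix a number
$\delta\in\{1,\dots,B\}$ that is not such a difference.

Suppose that the plan of a machine~$M$ has a revisit of length greater than~$B$
to a vertex~$v$. Then $n_v>B\ge m$, so $v$ is not critical. Shorten this
revisit by~$\delta$ and lengthen the first visit of~$M$ to~$v$ by~$\delta$. The
result is a plan with the same tour, and hence the same duration. The visits
strictly between the two modified ones are delayed by~$\delta$. The visits
before the first and after the second do not move.

We check~\eqref{eq:cap} for a critical vertex~$u$ and a slot~$t$. Since
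$u\ne v$, the number of machines working in~$u$ during~$t$ can have grown only
if work of~$M$ in~$u$ was delayed from slot $t-\delta$ to slot~$t$. In this
case $n_u\ge1$ and $t-\delta\in Z$. By the choice of~$\delta$, we have
$t\notin Z$, so $M$ is the only machine working in~$u$ during~$t$. We have thus
obtained an optimal timetable with a smaller total length of revisits, a
contradiction.
\end{proof}

\section{Fixed-parameter algorithm}\label{sec:fpt}

We can now prove the theorem of van Bevern and Pyatkin in a slightly stronger
form.

\begin{theorem}\label{thm:main}
An optimal schedule for \ROS{} can be computed in
$2^{O(m(g+m)\log gm)}+O(m^3n)$ time. This is at most
\[
  2^{O(m(g+m)\log gm)}+O(mn\log n)
\]
and, in particular, at most $2^{O(gm^2\log gm)}+O(mn\log n)$.
\end{theorem}

By~\eqref{eq:sum}, a plan is determined by its tour and the lengths of its
revisits. The algorithm tries all choices allowed by
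Section~\ref{sec:bounds}.

\begin{algorithm}\label{alg}\leavevmode

\noindent\emph{Input:} An instance of \ROS.\\
\emph{Output:} A feasible schedule of minimum makespan.
\begin{enumerate}[nosep]
\item Count the jobs in each vertex.
\item List the set~$\mathcal P$ of all plans that have at most $2g+m-2$ visits\\
  and no revisit longer than~$B$.
  \hfill// Lemmas~\ref{lem:few} and~\ref{lem:short}
\item Among the tuples in~$\mathcal P^m$ that satisfy~\eqref{eq:cap}, select
  one of minimum makespan.
\item Turn it into a schedule and \textbf{return} this schedule.
  \hfill// Lemma~\ref{lem:equiv}(b)
\end{enumerate}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemmas~\ref{lem:few} and~\ref{lem:short}, line~3 selects an optimal
timetable. By Lemma~\ref{lem:equiv}, line~4 then returns a feasible schedule of
minimum makespan.

Line~1 takes $O(g+n)$ time. For line~2, run through all sequences of at most
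$2g+m-2$ vertices and keep the tours. For each tour, try all lengths in
$\{0,\dots,B\}$ for its revisits, compute the lengths of the first visits
from~\eqref{eq:sum}, and discard the result if one of them is negative. There
are at most
\[
  \bigl(g(B+1)+1\bigr)^{2g+m}=2^{O((g+m)\log gm)}
\]
candidates, and each is handled in time polynomial in $g+m$.

Line~3 therefore examines $2^{O(m(g+m)\log gm)}$ tuples. The number of machines
working in a vertex can increase only when a visit starts. So it suffices to
test~\eqref{eq:cap} at the at most $m(2g+m)$ start times of visits, by
comparing each of them with the start and end times of all visits. This takes
time polynomial in $g+m$ per tuple. Line~4 takes $O(m(g+m)+m^3n)$ time, and the
first bound follows.

Finally, either $n\le2^{m^2}$ or $m^2<\log n$. Hence
$m^3n\le m^32^{m^2}+mn\log n$, which gives the second bound. The third follows
from $m(g+m)\le2gm^2$.
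\end{proof}

\section{Open questions}

Our enumeration is exponential in~$m$ even on a network with two vertices, a
case studied by \citet{GP20}. It therefore does not answer the question of
\citet[Open Problem~14]{MB18} whether the problem has a fixed-parameter
algorithm for the parameter~$g$ alone. A more modest goal would be to remove
the term quadratic in~$m$ from the exponent in Theorem~\ref{thm:main}.

\end{document}
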